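# Central Limit Theorems and Efficiency for DeepWalk and Node2vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk and node2vec embed a network by minimizing a non-convex skip-gram loss. Existing theory gives consistency, often for a matrix factorization that stands in for this loss, but does not describe the fluctuations. We prove a central limit theorem for the skip-gram embedding itself. It holds for every minimizer of the unconstrained loss, on graphs sampled from any graphon bounded above and below, with degrees growing faster than $\log n$. The window is arbitrary but fixed, and so is the dimension, up to the rank of the pointwise mutual information kernel. No low rank, smoothness, eigengap or uniqueness of the minimizer is assumed. We then determine how much the embedding says about each vertex. On sparse generalized random dot product graphs with continuous latent positions, the skip-gram embedding with the default window retains all of the Fisher information as its dimension grows. The SVD-based variant studied by Zhang and Tang is also asymptotically Gaussian, but it is inefficient in every dimension, by a factor that can be arbitrarily large.

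## 1 Introduction

Inference on a network often begins by assigning a vector to each vertex. Spectral methods read these vectors from eigenvectors. DeepWalk [1] and node2vec [2] instead fit a skip-gram model to the pairs of vertices that occur close together in random walks. Choosing between the two approaches requires knowing how accurate each one is.

One line of work on random-walk embeddings replaces the skip-gram loss by a matrix factorization. When the dimension is unrestricted, the loss is minimized by a pointwise mutual information (PMI) matrix [3], [4]. Zhang and Tang [5] proved that a truncated SVD of this matrix exactly recovers the communities of a stochastic blockmodel (SBM), provided that the shortest walks are left out of the window; see also [6]. A second line treats the loss itself. Davison and Austern [7] proved convergence of the fitted inner products under graphon models. Davison, Morgan and Ward [8] showed that, on blockmodels with average degree of order $\Delta$, minimizers over a bounded set have mean squared error $O_{\mathbb P}\{(\log n/\Delta)^{1/2}\}$. Gradient descent from a small initialization is analyzed in [9], and the shape of the embedded clusters is studied numerically in [10].

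For spectral methods much finer results are available. Their rows obey central limit theorems [11]–[14]. Xie and Xu [15] used such results to show that the adjacency spectral embedding is inefficient, and that one Newton step on the likelihood repairs it. Limit theory also exists for correctly specified latent space models; see [16]. These arguments do not cover the skip-gram loss. It is not the likelihood of the graph, its rank constraint is usually misspecified, and in a sparse graph most co-occurrence counts can be zero.

Zhang and Tang [5, Section 6] raise three questions in this direction. Are the embeddings approximately Gaussian? How do they relate to the latent structure outside blockmodels, where the PMI matrix need not have low rank? Does optimizing the skip-gram loss bring any statistical gain over the SVD? They suggest that it may not.

### 1.1 Contributions of the current paper

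Theorems 1 and 2 give what is, to our knowledge, the first central limit theorem for the skip-gram embedding of a random graph. It applies to every near-minimizer of the unconstrained loss and to every bounded, well-conditioned critical point. Theorem 3 gives the corresponding result for the SVD-based embedding.

Theorem 4 compares the two on generalized random dot product graphs. In a large fixed dimension, the skip-gram embedding carries nearly all the information that would be available about a vertex if every other latent position were known. The algorithm achieves this without using the likelihood or the rank of the model. The SVD-based embedding of [5] cannot do so in any dimension. The difference comes from the walks of length one, which that embedding discards.

The proofs use three ideas.

1. Although the minimizer need not be unique, bounded and well-conditioned critical points lie near a deterministic set whose covering numbers do not grow with $n$. This replaces both an eigengap and a leave-one-out analysis.
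2. A density theorem for semi-algebraic graphs [17] shows that a low-rank matrix with bounded loss cannot exploit the zeros of the co-occurrence matrix. This removes the norm constraints.
3. The entrywise logarithm turns a kernel of finite rank into one whose range is dense. Extra dimensions therefore supply new estimating equations, which eventually span the score. That many moment conditions yield efficiency is a classical principle [18].

Section 2 describes the algorithms and the model. Section 3 states the results, Section 4 gives examples and Section 5 lists open questions. Proofs are in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix $Y$ with rows $y_1,\dots,y_n$, let $\|Y\|_n^2=n^{-1}\sum_i|y_i|^2$. Put $\sigma(x)=1/(1+e^{-x})$ and $\ell(x)=\log(1+e^x)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. An event holds whp if its probability tends to one.

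## 2 Summary of node2vec and the graph model

### 2.1 Node2vec with negative sampling

Let $A=[a_{ij}]$ be the adjacency matrix of an undirected graph with degrees $\hat p_i$. Set $\hat W_{ij}=a_{ij}/\hat p_i$ and $\hat\pi_i=\hat p_i/\sum_k\hat p_k$. As in [5], walks of length $L$ start from $\hat\pi$, their number tends to infinity, and the node2vec parameters are $p=q=1$. Other values of $p,q$ are treated in Remark 2.

Pairs are counted when they are $t$ steps apart, for $1\le t_L\le t\le t_U<L$. The default is $t_L=1$. The limiting frequency of the pair $(i,j)$ is $\hat\pi_i\hat Q_{ij}$, where
$$
\hat Q=\sum_{t=t_L}^{t_U}\omega_t\hat W^t=\hat Wg(\hat W),\qquad g(x)=\sum_{t=t_L}^{t_U}\omega_tx^{t-1},
$$
and the weights $\omega_t\propto L-t$ sum to one.

Let $U,V\in\mathbb R^{n\times d}$ hold the node and context vectors, and let $\kappa>0$ be the negative sampling ratio. Define
$$
\hat\varphi_i(u;V)=\sum_j\big\{\hat Q_{ij}\,\ell(-u\cdot v_j)+\kappa\hat\pi_j\,\ell(u\cdot v_j)\big\}.
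$$
The skip-gram loss is
$$
\hat{\mathcal L}(UV^\top)=\sum_i\hat\pi_i\hat\varphi_i(u_i;V)=\sum_j\hat\pi_j\hat\varphi_j(v_j;U).\tag{2.1}
$$
The two sums agree because $\hat\pi_i\hat Q_{ij}$ is symmetric. The loss determines $(U,V)$ at most up to $(UT,VT^{-\top})$ with $T$ invertible. The parameters $d,\kappa,L,t_L,t_U$ are fixed as $n\to\infty$.

### 2.2 Inhomogeneous random graphs

**Assumption 1.** The $a_{ij}$, $i<j$, are independent Bernoulli$(p_{ij})$ variables and $a_{ii}=0$. The symmetric matrix $P=[p_{ij}]$ satisfies $c\rho\le p_{ij}\le\min(C\rho,1)$ for all $i,j$, where $\rho=\rho_n$ and $\Delta=n\rho\gg\log n$.

We put $\varepsilon=\Delta^{-1/2}$. Replacing $A$ by $P$ defines $p_i,W,\pi,Q,\varphi_i$ and $\mathcal L$. All entries of $W$, $Q$ and $\pi$ are of order $1/n$. Let $\mathcal L_k^*$ be the infimum of $\mathcal L$ over matrices of rank at most $k$.

### 2.3 Node2vec and matrix factorization

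Without a rank constraint, $\mathcal L$ is minimized by the PMI matrix
$$
M_{ij}=\log\{Q_{ij}/(\kappa\pi_j)\}.
$$
It is symmetric and has bounded entries. Up to the normalization of $\kappa$, it is the matrix $\mathbf M_0$ of [5]. Denote its singular values by $\lambda_1\ge\lambda_2\ge\cdots$.

**Assumption 2.** We have $\lambda_d\ge cn$ and $\lim_{k\to\infty}\limsup_n n^{-2}\sum_{l>k}\lambda_l^2=0$.

This covers every graphon bounded above and below. Indeed, let $p_{ij}=\rho f(x_i,x_j)$ with i.i.d. $x_i$ and measurable $f$. By Hoeffding's inequality, almost surely $M_{ij}=\mathcal M(x_i,x_j)+o(1)$ uniformly, where $\mathcal M$ is the PMI kernel of $f$. The spectrum of a sampled square-integrable symmetric kernel, divided by $n$, converges almost surely in $\ell^2$ to that of its integral operator [19, Theorem 3.1]. Hence Assumption 2 holds for every finite $d\le\operatorname{rank}\mathcal M$.

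The SVD-based embedding uses $\hat M_{ij}=\log\{\hat Q_{ij}/(\kappa\hat\pi_j)\}$. Let the columns of $V/\sqrt n$ be orthonormal eigenvectors for the $d$ eigenvalues of $\hat M$ that are largest in magnitude, and set $U=\hat MV/n$. This is the embedding of [5] with rescaled columns.

## 3 Theoretical analysis

### 3.1 Limit theorems for the skip-gram embedding

Call $V$ *$R$-regular* if $\max_j|v_j|\le R$ and $V^\top V/n\succeq R^{-2}I$. A random pair $(U,V)$ is a *regular solution* if, for some constant $R$, both matrices are $R$-regular whp and
$$
\frac1n\sum_i\big\{|\nabla\hat\varphi_i(u_i;V)|^2+|\nabla\hat\varphi_i(v_i;U)|^2\big\}=o_{\mathbb P}(\varepsilon^2).\tag{3.1}
$$
The quantities in this definition can be computed from the output of any optimizer.

For an $R$-regular $V$, define the *center* of vertex $i$ by $\tilde u_i=\tilde u_i(V)=\arg\min_u\varphi_i(u;V)$. It depends on $i$ only through the $i$th row of $W$, so vertices with proportional rows of $P$ share a center. Set
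$$
H_i=\nabla^2\varphi_i(\tilde u_i;V),\qquad b_{ij}=\sum_kg(W)_{jk}\,\sigma(-\tilde u_i\cdot v_k)\,v_k.\tag{3.2}
$$
With $\bar b_i=\sum_jW_{ij}b_{ij}$, let
$$
\begin{aligned}
\xi_i&=\frac{\sqrt\Delta}{p_i}H_i^{-1}\sum_j(a_{ij}-p_{ij})(b_{ij}-\bar b_i),\\
\Sigma_i&=\frac{\Delta}{p_i^2}H_i^{-1}\Big\{\sum_jp_{ij}(1-p_{ij})(b_{ij}-\bar b_i)(b_{ij}-\bar b_i)^\top\Big\}H_i^{-1}.
\end{aligned}\tag{3.3}
$$

**Theorem 1.** *Under Assumption 1, every regular solution has the following properties.*

*(i) (Expansion) $\|U-\tilde U\|_n=O_{\mathbb P}(\varepsilon)$ and $n^{-1}\sum_i|\sqrt\Delta(u_i-\tilde u_i)-\xi_i|=o_{\mathbb P}(1)$.*

*(ii) (Normality) For deterministic functions $f_i$ that are bounded and Lipschitz uniformly in $i$ and $n$,*
$$
\frac1n\sum_i\Big[f_i\big(\sqrt\Delta(u_i-\tilde u_i),\Sigma_i\big)-\int f_i(x,\Sigma_i)\,\mathcal N(0,\Sigma_i)(dx)\Big]=o_{\mathbb P}(1).\tag{3.4}
$$

*(iii) (Centers) Let $\tilde v_j=\tilde u_j(U)$. Then $(\tilde U,\tilde V)$ satisfies (3.1) with $\varphi_i$ in place of $\hat\varphi_i$.*

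Part (ii) is a central limit theorem for a vertex drawn at random from any prescribed set of linear size. Part (iii) says that the centers solve the population equations with an error smaller than the fluctuations. The next theorem shows that minimizers are covered without any assumption of regularity.

**Theorem 2.** *Under Assumptions 1 and 2, let $\hat U,\hat V\in\mathbb R^{n\times d}$ be any random matrices with*
$$
\hat{\mathcal L}(\hat U\hat V^\top)\le\inf_{\operatorname{rank}X\le d}\hat{\mathcal L}(X)+o_{\mathbb P}(1/\Delta).\tag{3.5}
$$
*There is a random invertible $T$ such that $(\hat UT,\hat VT^{-\top})$ becomes a regular solution $(U,V)$ when $o_{\mathbb P}(n/\Delta)$ rows are set to zero. In particular, (3.4) holds for the rows of $\hat UT$. Moreover $\mathcal L(UV^\top)\le\mathcal L_d^*+o_{\mathbb P}(1)$.*

When the rank constraint is correctly specified, the centers are the deterministic target of [5].

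**Corollary 1.** *In Theorem 2, suppose that $d=\operatorname{rank}M$. Let the columns of $U_0/\sqrt n$ be orthonormal eigenvectors for the non-zero eigenvalues of $M$. Then $T$ can be chosen so that $\|\tilde U-U_0\|_n=o_{\mathbb P}(\varepsilon)$. Hence (3.4) holds with the rows of $U_0$ as centers.*

**Remark 1.** If $\rho\to0$, the covariances can be estimated from the observed graph. Compute $\hat H_i$ and $\hat b_{ij}$ from (3.2) using $\hat\varphi_i$, $\hat W$ and $u_i$. Let $\hat S_i$ be the empirical covariance of $\hat b_{ij}$ over the neighbors $j$ of $i$. Then $\hat p_i^{-1}\hat H_i^{-1}\hat S_i\hat H_i^{-1}=\{\Sigma_i+o_{\mathbb P}(1)\}/\Delta$ for all but $o_{\mathbb P}(n)$ vertices.

**Remark 2.** If $\log^2n\ll\Delta\ll n^{2/3}$, then Theorems 1 and 2, Corollary 1 and the skip-gram statements of Theorem 4 below hold for all fixed $p,q>0$, with the same formulas.

### 3.2 A limit theorem for the SVD-based embedding

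**Theorem 3.** *Suppose that Assumption 1 holds, $\lambda_d\ge cn$ and $n\varepsilon^{t_L-1/2}\to0$. Then $\hat M$ is well defined whp. The SVD-based embedding satisfies (i) and (ii) of Theorem 1, with*
$$
\tilde u_i=\frac1n\sum_k\log\Big(\frac{Q_{ik}}{\kappa\pi_k}\Big)v_k,\qquad H_i=I,\qquad b_{ij}=\sum_kg(W)_{jk}\frac{v_k}{nQ_{ik}}.
$$

For $\rho\gtrsim n^{-\beta}$, the condition on $t_L$ follows from the condition $(t_L-3)/(t_L-1)>\beta$ used in [5]. If $d=\operatorname{rank}M$, then $\tilde U=MV/n$ is an invertible linear transformation of $U_0$ whp. On SBMs this gives the mixture of Gaussians observed numerically in [5].

### 3.3 Efficiency

**Assumption 3.** We have $\rho\to0$, $\Delta\gg\log n$ and
$$
p_{ij}=\rho\,\theta_i\theta_j(1+z_i^\top\Lambda z_j),
$$
where $\Lambda$ is a symmetric invertible $h\times h$ matrix. The pairs $(\theta_i,z_i)$ are i.i.d. with compact support in $(0,\infty)\times\mathbb R^h$, $\mathbb E\theta_1=1$ and $\mathbb E\theta_1z_1=0$. The law $\mu$ of $z_1$ has a density, and $1+z^\top\Lambda y>0$ for all $z,y$ in its support.

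This is a generalized random dot product graph [13] of rank $h+1$, in coordinates that separate the degree $\theta_i$ from the position $z_i$. The two moment conditions are normalizations. The model includes degree-corrected mixed membership models with continuously distributed memberships. We condition on the latent variables, and all statements hold for almost every realization of them.

Let $\nu(dy)=\mathbb E[\theta_1;z_1\in dy]$. The position of a neighbor of a vertex at $z$ has limiting law $\nu_z(dy)=(1+z^\top\Lambda y)\nu(dy)$, whose score is $s_z(y)=\Lambda y/(1+z^\top\Lambda y)$. With covariances taken under $\nu_z$, define
$$
\mathcal I(\theta,z)=\theta\operatorname{Cov}(s_z),\qquad
\mathcal I^{\rm lin}(\theta,z)=\theta\operatorname{Cov}(s_z,y)\operatorname{Cov}(y)^{-1}\operatorname{Cov}(y,s_z).
$$
When all other parameters are known, the Fisher information of the whole graph about $z_i$ is
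$$
\sum_{j\ne i}\frac{p_{ij}}{1-p_{ij}}s_{z_i}(z_j)s_{z_i}(z_j)^\top=\Delta\{\mathcal I(\theta_i,z_i)+o(1)\}.
$$
This is the efficiency benchmark of [15]. The smaller matrix $\mathcal I^{\rm lin}$ is the information in the average position of the neighbors.

To measure the information in an embedding, let $w(z)$ be the probability vector with $w_j(z)\propto\theta_j(1+z^\top\Lambda z_j)$. Let $\Phi(z)$ be the center obtained by using $w(z)^\top g(W)$ in place of a row of $Q$. Then $\Phi$ is one smooth map with $\tilde u_i=\Phi(z_i)$ for every $i$, and the limit theorems say that $u_i$ is approximately $\mathcal N(\Phi(z_i),\Sigma_i/\Delta)$. Write $D_i$ for the Jacobian of $\Phi$ at $z_i$. The information in $u_i$, in the sense of Godambe [20], is $\Delta J_i$, where
$$
J_i=D_i^\top\Sigma_i^{+}D_i
$$
and $\Sigma_i^+$ is the pseudoinverse. It is unchanged by invertible linear transformations of the embedding. When $J_i$ is invertible, $J_i^{-1}$ is the smallest matrix $\Gamma\Sigma_i\Gamma^\top$ with $\Gamma D_i=I$. It is thus the best covariance that the delta method gives for reading $z_i$ from $u_i$.

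**Theorem 4.** *Suppose that Assumption 3 holds.*

*(i) (Default window) Let $t_L=1$. Then Assumption 2 holds for every $d$. For every $\eta>0$ there is $d_0$ such that, for every $d\ge d_0$ and every embedding satisfying (3.5), the regular solution of Theorem 2 has*
$$
\frac1n\sum_i\|J_i-\mathcal I(\theta_i,z_i)\|\le\eta\qquad\text{whp}.
$$

*(ii) (Truncated window) Let $t_L\ge2$. For every $d$, every embedding covered by Theorem 1 or Theorem 3 satisfies, whp and uniformly in $i$,*
$$
J_i\preceq\mathcal I^{\rm lin}(\theta_i,z_i)+o(1)I.
$$
*The matrix $\mathcal I(\theta,z)-\mathcal I^{\rm lin}(\theta,z)$ is positive definite for every $z\ne0$.*

**Remark 3.** Part (i) also describes what the embedding represents. For fixed $u$, the skip-gram equation $\Phi(z)=u$ becomes affine in $z$ after multiplication by the normalizing constant of $w(z)$. If $\Phi(z')=\Phi(z_i)$, then $\Phi$ is therefore constant on the segment between the two points, and $D_i(z'-z_i)=0$. So the center determines the latent position whenever $J_i$ is invertible. For large $d$ this holds for all but an arbitrarily small fraction of the vertices.

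## 4 Examples

### 4.1 Stochastic blockmodels

Let $P=\rho ZBZ^\top$, where $Z$ is the membership matrix of $K$ blocks. Suppose that $\rho\to\rho_0$ and that the block proportions have positive limits. Let $\bar W$ and $\bar Q$ be the limiting transition matrices between blocks, with rows $\bar W_k$ and $\bar Q_k$. Let $\bar M$ be the limiting matrix of block values of $M$. Suppose that $\bar M$ is invertible, and take $d=K$.

By Corollary 1 we can align the centers with the rows of $\bar M$. Since $\|UV^\top-M\|_F=o_{\mathbb P}(n)$, this gives $\|V-Z\|_n=o_{\mathbb P}(1)$. Evaluating (3.3) at $V=Z$, the limiting covariance in block $k$ is
$$
\operatorname{diag}(\bar Q_k)^{-1}g(\bar W)^\top S_k\,g(\bar W)\operatorname{diag}(\bar Q_k)^{-1},
$$
where, with $\delta_k=\lim p_i/\Delta$ for $i$ in block $k$,
$$
S_k=\delta_k^{-1}\sum_l\bar W_{kl}(1-\rho_0B_{kl})(e_l-\bar W_k)(e_l-\bar W_k)^\top.
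$$
The covariance is always singular, with null vector $\bar Q_k$. If $t_L=1$ and all $\rho_0B_{kl}<1$, its rank is $K-1$, because $g(\bar W)$ is invertible by (D.2). If $t_L\ge2$, its rank is at most $\operatorname{rank}B-1$.

### 4.2 Mixed memberships

Take $h=1$, $\Lambda=1$, $\theta_i=1$ and $z_i$ uniform on $[-a,a]$ with $a<1$. This is a mixed membership model with two communities. Direct integration gives
$$
\mathcal I(1,z)=\frac{\operatorname{artanh}(az)-az}{az^3},\qquad \mathcal I^{\rm lin}(1,z)=\frac{a^2}{3-a^2z^2}\le\frac12.
$$
The limit theorem for the adjacency spectral embedding [13] also yields the value $\mathcal I^{\rm lin}$ here. The ratio $\mathcal I/\mathcal I^{\rm lin}$ is about $2.9$ at $a=z=0.99$, and it diverges as $a,z\to1$.

## 5 Discussion

The skip-gram loss and its SVD surrogate both produce asymptotically Gaussian embeddings, but they are not statistically equivalent. Several questions remain.

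1. Theorem 4 lets $n\to\infty$ first and then $d\to\infty$. It gives no rate in $d$, and it does not address the cost of learning $\Phi$ from labeled vertices.
2. Theorem 2 excludes $d>\operatorname{rank}M$. This case arises for blockmodels, though not under Assumption 3 with $t_L=1$.
3. We have not shown that stochastic gradient descent, run on finitely many walks, reaches a regular solution.
4. Our limit theorems describe the empirical distribution of the rows. An expansion that is uniform over all vertices would give simultaneous confidence regions.

## References

[1] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," *KDD*, 2014.

[2] A. Grover and J. Leskovec, "node2vec: Scalable feature learning for networks," *KDD*, 2016.

[3] O. Levy and Y. Goldberg, "Neural word embedding as implicit matrix factorization," *NeurIPS*, 2014.

[4] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang and J. Tang, "Network embedding as matrix factorization," *WSDM*, 2018.

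[5] Y. Zhang and M. Tang, "Exact recovery of community structures using DeepWalk and node2vec," arXiv:2101.07354.

[6] A. Barot, S. Bhamidi and S. Dhara, "Community detection using low-dimensional network embedding algorithms," arXiv:2111.05267.

[7] A. Davison and M. Austern, "Asymptotics of network embeddings learned via subsampling," *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] A. Davison, S. C. Morgan and O. G. Ward, "Community detection guarantees using embeddings learned by node2vec," arXiv:2310.17712.

[9] C. Harker and A. Bhaskara, "Convergence guarantees for the DeepWalk embedding on block models," arXiv:2410.20248.

[10] C. Lin, D. Sussman and P. Ishwar, "Ergodic limits, relaxations, and geometric properties of random walk node embeddings," arXiv:2109.04526.

[11] A. Athreya et al., "A limit theorem for scaled eigenvectors of random dot product graphs," *Sankhyā A*, vol. 78, 2016.

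[12] M. Tang and C. E. Priebe, "Limit theorems for eigenvectors of the normalized Laplacian for random graphs," *Ann. Statist.*, vol. 46, 2018.

[13] P. Rubin-Delanchy, J. Cape, M. Tang and C. E. Priebe, "A statistical interpretation of spectral embedding: the generalised random dot product graph," *J. R. Stat. Soc. B*, vol. 84, 2022.

[14] J. Park and N. Hao, "Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs," arXiv:2608.10845.

[15] F. Xie and Y. Xu, "Efficient estimation for random dot product graphs via a one-step procedure," *J. Amer. Statist. Assoc.*, vol. 118, 2023.

[16] Y. Tian, J. Sun and Y. He, "Bridging theory and practice: Statistical inference for latent space models of networks," arXiv:2605.08677.

[17] J. Fox, J. Pach and A. Suk, "A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing," *SIAM J. Comput.*, vol. 45, 2016.

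[18] G. Chamberlain, "Asymptotic efficiency in estimation with conditional moment restrictions," *J. Econometrics*, vol. 34, 1987.

[19] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli*, vol. 6, 2000.

[20] V. P. Godambe, "An optimum property of regular maximum likelihood estimation," *Ann. Math. Statist.*, vol. 31, 1960.

[21] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[22] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[23] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

## Appendix A: Basic lemmas

Let $\Pi=\mathbf 1\pi^\top$ and $\hat\Pi=\mathbf 1\hat\pi^\top$. Define the matrix $E$ by
$$
(Ey)_i=p_i^{-1}\sum_j(a_{ij}-p_{ij})\{y_j-(Wy)_i\}.
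$$

Call a random $n\times k$ matrix $Y$ *tame* if there is a constant $C$ with the following property. For every $\gamma>0$ there are deterministic sets $\mathcal S_n$ of matrices with rows bounded by $C$, with $\sup_n|\mathcal S_n|<\infty$, such that whp $Y$ lies within $\gamma$ of $\mathcal S_n$ in $\|\cdot\|_n$. We call $\mathcal S_n$ a net.

Tameness is preserved when a Lipschitz map is applied to each row, or when the rows are multiplied by bounded deterministic numbers. If $Y$ is $R$-regular whp, the nets can be taken to consist of $R$-regular matrices, at the cost of doubling $\gamma$.

We will use the following source of tameness. If $\|B\|_F\le C$, then $B$ is within $\gamma$, in spectral norm, of a matrix of rank at most $C^2/\gamma^2$. Consequently:

**(A.1)** The image under $B$ of a $\|\cdot\|_n$-ball of fixed radius has covering numbers bounded independently of $n$.

**Lemma A1.** *(a) On an event $\Omega_n$ that holds whp, the ratios $\hat p_i/p_i$ and $\hat\pi_i/\pi_i$ are $1+O(\varepsilon\sqrt{\log n})$ uniformly, $\|\hat W-W-E\|=o(\varepsilon)$, and*
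$$
\|E\|+\|\hat Q-Q\|+\|\hat\Pi-\Pi\|\le C\varepsilon.
$$

*(b) If $Y$ is tame, then $\|\{\hat Q-Q-Eg(W)\}Y\|_n+\|(\hat\Pi-\Pi)Y\|_n=o_{\mathbb P}(\varepsilon)$.*

*(c) If $Y$ is tame and $\delta>0$ is fixed, then $o_{\mathbb P}(n\varepsilon^2)$ rows of $(\hat Q-Q)Y$ have norm above $\delta$.*

*Proof.* (a) The degree bounds follow from Bernstein's inequality. For independent edges with $n\max p_{ij}\le C\Delta$ and $\Delta\ge\log n$, we have $\|A-P\|\le C\sqrt\Delta$ whp [21, Theorem 5.2]. Since $\max_i|(Wy)_i|\le C\|y\|_n$ and $\|(A-P)\mathbf 1\|_n\le\|A-P\|$, we get $\|E\|\le C\varepsilon$. The exact identity $\hat W-W=\operatorname{diag}(p_i/\hat p_i)E$ then gives, in spectral norm,
$$
\hat Q-Q=Eg(W)+B+o(\varepsilon),\qquad B=\sum_t\omega_t\sum_{s=1}^{t-1}W^sEW^{t-1-s}.\tag{A.2}
$$
The bound on $\hat\Pi-\Pi$ follows from
$$
(\hat\pi-\pi)^\top y=\mathbf 1^\top(A-P)(y-\Pi y)/\mathbf 1^\top A\mathbf 1.\tag{A.3}
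$$

(b) First let $y$ be deterministic and bounded. For $s\ge1$, $(W^sEy)_i$ is a linear form in $A-P$ with coefficients $O(1/(n\Delta))$. Hence
$$
\mathbb E(W^sEy)_i^2\le C\varepsilon^2/n.\tag{A.4}
$$
The same bound holds for the numerator of (A.3) divided by $n\Delta$. This proves (b) for deterministic matrices, and so for all members of a net at once. By (a), passing from the net to $Y$ costs at most $C\gamma\varepsilon$. Let $\gamma\to0$.

(c) For each $Y^\circ$ in a net, Bernstein's inequality shows that whp all rows of $Eg(W)Y^\circ$ have norm below $\delta/2$. For the member nearest to $Y$,
$$
\|(\hat Q-Q)Y-Eg(W)Y^\circ\|_n\le C\gamma\varepsilon+o_{\mathbb P}(\varepsilon).
$$
The number of rows in question is thus at most $Cn\gamma^2\varepsilon^2/\delta^2$ whp. Let $\gamma\to0$. ∎

**Lemma A2.** *Let $\psi(u,v)$ be a smooth function, possibly vector-valued. For $u,v$ in a fixed ball, $\psi(u,v)=\sum_me_m(u)\psi_m(v)$, where $|e_m|\le1$ and $\sum_m\|\psi_m\|_{C^1}<\infty$. Hence, for any $n\times n$ matrix $B$ and any $V$ with rows in the ball,*
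$$
\Big\|\Big(\sup_u\Big|\sum_jB_{ij}\psi(u,v_j)\Big|\Big)_i\Big\|_n\le\sum_m\|B\psi_m(V)\|_n\le C\|B\|,
$$
*where $\psi_m$ acts row by row. With $\psi(u,v_j)-\psi(u,v'_j)$ in place of $\psi(u,v_j)$, the bound is $C\|B\|\|V-V'\|_n$.*

*Proof.* Multiply $\psi$ by a smooth cutoff in $u$ and expand it in a real Fourier series on a large cube. The coefficients and their $v$-derivatives decay faster than any power of the frequency. The bounds follow from the triangle inequality. ∎

From now on $\psi(u,v)=\sigma(-u\cdot v)v$ and $\chi(u,v)=\sigma(u\cdot v)v$, so that
$$
\nabla\varphi_i(u;V)=-\sum_jQ_{ij}\psi(u,v_j)+\kappa\sum_j\pi_j\chi(u,v_j).\tag{A.5}
$$
Put $N_i(u)=\sum_j\{Eg(W)\}_{ij}\psi(u,v_j)$. Then $\xi_i=\varepsilon^{-1}H_i^{-1}N_i(\tilde u_i)$.

**Lemma A3.** *Uniformly over $i$ and $R$-regular $V$, we have $\nabla^2\varphi_i(\cdot;V)\succeq cI$ on any fixed ball. The quantities $\tilde u_i$, $H_i^{-1}$ and $\Sigma_i$ are bounded, and they are Lipschitz in $V$ for $\|\cdot\|_n$. On $\Omega_n$, for all $R$-regular $V,V'$,*
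$$
\|\xi(V)\|_n\le C,\qquad\|\xi(V)-\xi(V')\|_n\le C\|V-V'\|_n.
$$

*Proof.* The Hessian is $\sum_j(Q_{ij}+\kappa\pi_j)\sigma'(u\cdot v_j)v_jv_j^\top$, which gives the first claim. Since $\ell(x)+\ell(-x)\ge|x|$,
$$
\varphi_i(u;V)\ge\frac cn\sum_j|u\cdot v_j|,\qquad\varphi_i(0;V)=\varphi^0:=(1+\kappa)\log2,\tag{A.6}
$$
with $c$ independent of $d$ and $R$. Regularity gives $n^{-1}\sum_j|u\cdot v_j|\ge|u|/R^3$, so $\tilde u_i$ is bounded.

On a fixed ball, the gradient and Hessian change by at most $C\|V-V'\|_n$ when $V$ is replaced by $V'$. Strong convexity makes $\tilde u_i$ Lipschitz, and then $H_i^{-1}$ is Lipschitz as well. The matrix $g(W)$ is stochastic and has bounded spectral norm. Hence $(b_{ij})_j$ is bounded and Lipschitz for $\|\cdot\|_n$, which gives the claim for $\Sigma_i$. The bounds on $\xi$ follow from Lemma A2 applied to $\psi$ and $\partial_u\psi$, with the matrix $Eg(W)$. ∎

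**Lemma A4.** *If $U,V$ are $R$-regular whp and $\|(\nabla\hat\varphi_i(u_i;V))_i\|_n=o_{\mathbb P}(1)$, then $U$ is tame.*

*Proof.* Fix $\delta>0$. Let $\mathcal C$ be the deterministic set of $R$-regular pairs with $\|(\nabla\varphi_i(u_i;V))_i\|_n\le\delta$. By Lemmas A1(a) and A2, the random pair lies in $\mathcal C$ whp.

By (A.5), $\nabla\varphi_i(u;V)=\sum_me_m(u)F_m(V)_i$, where $F_m(V)=-Q\psi_m(V)+\kappa\Pi\chi_m(V)$. For two pairs in $\mathcal C$, strong convexity gives
$$
c\|U-U'\|_n\le2\delta+\sum_m\|F_m(V)-F_m(V')\|_n.
$$
Choose $m_0$, independently of $n$, so that the terms with $m>m_0$ sum to at most $\delta$. The matrices $Q$ and $\Pi$ have bounded Frobenius norm. By (A.1), $\mathcal C$ splits into boundedly many classes within which the first $m_0$ terms also sum to at most $\delta$. One $U$ from each class gives a net of radius $4\delta/c$. ∎

## Appendix B: Proofs for regular solutions

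### B.1 Proof of Theorem 1

By Lemma A4 and the symmetry in (2.1), both $U$ and $V$ are tame. Suprema over $u$ are taken on a fixed ball that contains all $u_i$ and $\tilde u_i$.

**Step 1 (Expansion).** By (A.5),
$$
\nabla\varphi_i(u;V)-\nabla\hat\varphi_i(u;V)-N_i(u)=\sum_j\{\hat Q-Q-Eg(W)\}_{ij}\psi(u,v_j)-\kappa\sum_j(\hat\Pi-\Pi)_{ij}\chi(u,v_j).
$$
Expand the right side by Lemma A2. Each term of the series is $o_{\mathbb P}(\varepsilon)$ in $\|\cdot\|_n$ by Lemma A1(b). By Lemma A1(a), the tail of the series is an arbitrarily small multiple of $\varepsilon$. Together with (3.1), this gives
$$
\nabla\varphi_i(u_i;V)=N_i(u_i)+r_i,\qquad\|r\|_n=o_{\mathbb P}(\varepsilon).
$$
Let $\beta_i=\sup_u\{|N_i(u)|+\|\partial_uN_i(u)\|\}$. Lemma A2 gives $\|\beta\|_n\le C\varepsilon$. Strong convexity gives $c|u_i-\tilde u_i|\le\beta_i+|r_i|$, so $\|U-\tilde U\|_n=O_{\mathbb P}(\varepsilon)$. By Taylor's theorem,
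$$
|H_i(u_i-\tilde u_i)-N_i(\tilde u_i)|\le|r_i|+C|u_i-\tilde u_i|^2+\beta_i|u_i-\tilde u_i|.
$$
The average of the right side is $o_{\mathbb P}(\varepsilon)+O_{\mathbb P}(\varepsilon^2)$. This proves (i).

**Step 2 (Normality).** By (i), we may replace $\sqrt\Delta(u_i-\tilde u_i)$ by $\xi_i$ in (3.4).

First let $V$ be deterministic and $R$-regular. Apart from the negligible term $j=i$, the vector $\xi_i$ is a sum of independent centered vectors of norm $O(\varepsilon)$, with covariance $\Sigma_i+O(1/n)$. Along any sequence of vertices, pass to a subsequence on which $\Sigma_i$ converges and apply Lindeberg's theorem. It follows that each summand in (3.4) has expectation $o(1)$, uniformly in $i$.

Changing one edge alters two of the $\xi_i$, each by $O(\varepsilon)$. The Efron–Stein inequality therefore bounds the variance of the average by $C\sum_{i<j}p_{ij}(\varepsilon/n)^2=O(1/n)$.

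So the average is $o_{\mathbb P}(1)$ for all members of a net at once. On $\Omega_n$, Lemma A3 shows that the average is uniformly continuous in $V$, with a modulus independent of $n$. Letting the radius of the net tend to zero proves (ii).

**Step 3 (Centers).** Part (i) also applies to $V$, with $\xi_j(U)$ as its leading term. Expand $\nabla\varphi_i(\tilde u_i;\cdot)$ around $V$, where it vanishes. Since the entries of $Q$ and $\pi$ are $O(1/n)$, we obtain, uniformly in $i$,
$$
\nabla\varphi_i(\tilde u_i;\tilde V)=-\frac\varepsilon n\sum_jK_{ij}(V)\xi_j(U)+o_{\mathbb P}(\varepsilon).
$$
Here $K_{ij}(V)=n\,\partial_{v_j}\nabla\varphi_i(u;V)|_{u=\tilde u_i}$ is bounded.

For deterministic $(U,V)$, the average $n^{-1}\sum_jK_{ij}\xi_j$ is a linear form in $A-P$ with coefficients $O(\varepsilon/n)$, so its second moment is $O(1/n)$. On $\Omega_n$ it is Lipschitz in $(U,V)$, uniformly in $i$, by Lemma A3 and the Cauchy–Schwarz inequality. Tameness shows that it is $o_{\mathbb P}(1)$ in $\|\cdot\|_n$. Exchanging $U$ and $V$ completes the proof. ∎

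### B.2 Proof of Remark 1

Lemma A2 and Theorem 1(i) give $n^{-1}\sum_i\|\hat H_i-H_i\|=o_{\mathbb P}(1)$. Let $b_j(u)=\sum_kg(W)_{jk}\psi(u,v_k)$. By Lemma A2, $|\hat b_{ij}-b_j(u_i)|\le\alpha_j$ for a vector $\alpha$ with $\|\alpha\|_n\le C\varepsilon$, and hence $\|\hat W\alpha\|_n\le C\varepsilon$.

Both $b_j(u)$ and $b_j(u)b_j(u)^\top$ have absolutely convergent expansions that separate $u$ from $j$. So averaging them over $j$ with weights $W_{ij}$ instead of $\hat W_{ij}$ costs $O(\varepsilon)$ in $\|\cdot\|_n$. Finally, replace $u_i$ by $\tilde u_i$ and use $p_{ij}\to0$. ∎

### B.3 Proof of Remark 2

Let $\vartheta=\rho+(\log n)/\Delta$, which is $o(\varepsilon)$ in the stated range. Whp, any two vertices have $O(\vartheta\Delta)$ common neighbors. The probability of a path under node2vec, divided by its probability under the simple walk, is always $O(1)$. The ratio is $1+O(\vartheta)$ unless some step backtracks or closes a triangle.

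For the stationary simple walk, conditioned on its position at any one time, such a step occurs with probability $O(\vartheta)$, by reversibility. Hence the difference of the two symmetric matrices of pair frequencies has absolute row sums $O(\vartheta/n)$. So $\hat\pi$ changes by factors $1+O(\vartheta)$, and $\hat Q$ changes by $O(\vartheta)$ in spectral norm.

Lemma A1 therefore remains true. The proofs of the listed results use only that lemma, the nonnegativity and normalization of $\hat Q$ and $\hat\pi$, and the symmetry in (2.1). ∎

## Appendix C: Proofs for minimizers

Each of the $n^2$ terms of $\mathcal L$ is convex and is minimized at $M_{ij}$. Its second derivative is at most $C/n^2$ everywhere and at least $c/n^2$ on bounded sets. Writing $x=\mathcal L(X)-\mathcal L(M)$, we obtain
$$
x\le Cn^{-2}\|X-M\|_F^2,\qquad n^{-2}\sum_{i,j}|X_{ij}-M_{ij}|\le C(x+\sqrt x).\tag{C.1}
$$

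**Lemma C1.** *Under Assumptions 1 and 2, $\mathcal L_{d-1}^*-\mathcal L_d^*\ge\eta_0$ for some constant $\eta_0>0$ and all large $n$.*

*Proof.* Draw $d$ row indices and $d$ column indices independently and uniformly. By the Cauchy–Binet formula, the resulting submatrix of $M$ has expected squared determinant at least $\prod_{l\le d}(\lambda_l/n)^2\ge c$. Its entries are bounded. So, with probability bounded below, it differs from every singular matrix by at least a constant in some entry. Each sampled position is uniform, and hence $n^{-2}\sum|X_{ij}-M_{ij}|\ge c$ whenever $\operatorname{rank}X<d$. By (C.1), $\mathcal L^*_{d-1}\ge\mathcal L(M)+2\delta$ for a constant $\delta>0$.

We now use the averaging argument of Maurey, Jones and Barron [22]. Let $M_k=Y_1+\dots+Y_k$ be the truncated SVD, where the constant $k$ is so large that $\mathcal L(M_k)\le\mathcal L(M)+\delta$. Let $\operatorname{rank}X<d$ and $0<\tau<1$. The matrices $X_l=(1-\tau)X+\tau kY_l$ have rank at most $d$ and average $(1-\tau)X+\tau M_k$. Expanding around this average and using convexity gives
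$$
\frac1k\sum_l\mathcal L(X_l)\le(1-\tau)\mathcal L(X)+\tau\mathcal L(M_k)+Ck\tau^2.
$$
Thus $\mathcal L_d^*\le\mathcal L_{d-1}^*-\tau\delta+Ck\tau^2$. Take $\tau$ to be a small constant. ∎

The next lemma uses the following case of [17, Corollary 1.2]. *For every $d$ and $\delta>0$ there is $c>0$ such that, if $u_i,v_j\in\mathbb R^d$ and $u_i\cdot v_j<t$ for at least $\delta n^2$ pairs, then the inequality holds throughout a product $I\times J$ with $|I|,|J|\ge cn$.* Repeated points are handled by lowering $t$ slightly and perturbing the points.

**Lemma C2.** *For every $\delta>0$ there is $R$ such that the following holds on $\Omega_n$ for large $n$. Suppose that $\operatorname{rank}X\le d$ and $\min\{\hat{\mathcal L}(X),\mathcal L(X)\}\le\varphi^0+1$. Then $X=UV^\top$, where at most $\delta n$ rows of each factor have norm above $R$.*

*Proof.* We treat $\hat{\mathcal L}$; the same argument applies to $\mathcal L$. Since $\hat\pi_i\hat\pi_j\ge c/n^2$, at most $Cn^2/R_0$ entries of $X$ exceed $R_0$.

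Suppose that at least $\delta^2n^2/(2d)$ entries are below $-R_0$. The density theorem gives a product $I\times J$ of such entries, with $|I|,|J|\ge c_1n$ and $c_1$ independent of $R_0$. Then
$$
\hat{\mathcal L}(X)\ge\frac{cR_0}n\mathbf 1_I^\top\hat Q\mathbf 1_J\ge cR_0(cc_1^2-C\varepsilon),
$$
which is impossible for a large constant $R_0$. We can therefore fix $R_0\ge1$ so that $|X_{ij}|>R_0$ for at most $\delta^2n^2/d$ pairs.

Call a row good if it has at most $\delta n/d$ such entries. All but $\delta n$ rows are good. Among the good rows, choose a basis of their span that has maximal volume, as in [23]. By Cramer's rule, every good row has coefficients in $[-1,1]$ in this basis. Extend it to a basis of the row space of $X$ using vectors with entries in $[-1,1]$, and pad with zero vectors to obtain the $d$ columns of $V$. Let $U$ hold the coefficients. Then $|u_i|\le\sqrt d$ for every good row, and $|v_j|\le R_0\sqrt d$ for all but $\delta n$ indices $j$. ∎

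### C.1 Proof of Theorem 2

We work on $\Omega_n$ and use two facts. First, by Lemmas A1 and A2, $\hat{\mathcal L}(UV^\top)-\mathcal L(UV^\top)=o(1)$ uniformly over factors with rows in a fixed ball. Second, setting $m$ rows of a factor to zero increases either loss by at most $Cm/n$. This is because row losses are nonnegative and equal $\varphi^0$ at the origin.

**Step 1 (The optimal value).** Apply Lemma C2 to a near-minimizer of $\mathcal L$ and set the large rows to zero. The two facts give $\inf\hat{\mathcal L}\le\mathcal L_d^*+C\delta+o(1)$ for every $\delta>0$. Hence $\inf\hat{\mathcal L}\le\mathcal L_d^*+o(1)$.

**Step 2 (Conditioning).** Apply Lemma C2 to $X=\hat U\hat V^\top$, with a small constant $\delta$, and let $R_1$ be the resulting radius. Setting the rows of norm above $R_1$ to zero gives factors $U^\circ,V^\circ$. By Step 1 and Lemma C1, whp
$$
\mathcal L(U^\circ V^{\circ\top})\le\mathcal L_{d-1}^*-\eta_0/2.
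$$
For a unit vector $a$, the matrix $U^\circ(I-aa^\top)V^{\circ\top}$ has rank below $d$. Since $\ell$ is Lipschitz,
$$
C\Big(\frac1n\sum_i|a\cdot u_i^\circ|\Big)\Big(\frac1n\sum_j|a\cdot v_j^\circ|\Big)\ge\frac{\eta_0}2.
$$
Each average is at most $R_1$, so each is at least a constant $c_1>0$, uniformly in $a$.

In particular $X$ has rank $d$, and the factorization from Lemma C2 has the form $(\hat UT,\hat VT^{-\top})$. We rename it $(\hat U,\hat V)$.

**Step 3 (Counting large rows).** For $R\ge R_1$, let $(U,V)$ be obtained by setting to zero the rows of $(\hat U,\hat V)$ of norm above $R$. By Step 2, both matrices are regular. For a unit vector $a$, put
$$
m_i(a)=\sum_j\big\{\hat Q_{ij}(a\cdot v_j)_-+\kappa\hat\pi_j(a\cdot v_j)_+\big\}.
$$
Since $\ell(x)\ge x_+$, we have $\hat\varphi_i(ta;\hat V)\ge t\,m_i(a)$ for $t>0$. With $Q$ in place of $\hat Q$, Step 2 shows that $m_i(a)$ would be at least $3c_2$, for a constant $c_2>0$ that does not depend on $R$.

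Fix $R=\max\{R_1,(\varphi^0+1)/c_2\}$. The function $m_i$ is $(1+\kappa)R$-Lipschitz. Take a finite net of the unit sphere with mesh $c_2/\{(1+\kappa)R\}$. If $|\hat u_i|>R$, then at least one of the following holds:

(a) $\hat\varphi_i(\hat u_i;\hat V)>\varphi^0+1$;

(b) $\big|\sum_j(\hat Q-Q)_{ij}(a\cdot v_j)_-\big|>c_2$ for some $a$ in the net.

Indeed, if (b) fails, then $m_i\ge c_2$ on the whole sphere, and (a) follows.

Setting all rows of type (a) to zero lowers the loss by at least $c/n$ per row. By (3.5), there are $o_{\mathbb P}(n\varepsilon^2)$ of them. There are $O(n\varepsilon^2)$ rows of type (b), because $\|\hat Q-Q\|\le C\varepsilon$. The same counts hold for $\hat V$, by symmetry.

**Step 4 (Improving the count).** Let $x=\hat{\mathcal L}(UV^\top)-\inf\hat{\mathcal L}$. The Hessians of $\hat\varphi_i(\cdot;V)$ are bounded by $(1+\kappa)R^2$. One gradient step on all rows of $U$ therefore lowers the loss by at least $cn^{-1}\sum_i|\nabla\hat\varphi_i(u_i;V)|^2$. The same holds for $V$. Hence the left side of (3.1) is at most $Cx$.

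Step 3 gives $x=O_{\mathbb P}(\varepsilon^2)$, so $U$ and $V$ are tame by Lemma A4. Lemma A1(c) now shows that there are only $o_{\mathbb P}(n\varepsilon^2)$ rows of type (b). Thus $o_{\mathbb P}(n\varepsilon^2)$ rows were set to zero, $x=o_{\mathbb P}(\varepsilon^2)$, and (3.1) holds. Step 1 gives $\mathcal L(UV^\top)\le\mathcal L_d^*+o_{\mathbb P}(1)$. ∎

### C.2 Proof of Corollary 1

Let $Y=\tilde U\tilde V^\top$, $x=\|Y-M\|_F/n$ and $G=\nabla\mathcal L(Y)$. Both factors of $Y$ are regular whp, and $\mathcal L(Y)\le\mathcal L(M)+o_{\mathbb P}(1)$. Since $Y$ is bounded,
$$
x=o_{\mathbb P}(1),\qquad\langle G,Y-M\rangle\ge cx^2,\qquad\|G\|_F\le Cx/n.
$$
Let $P_1$ and $P_2$ project onto the column spaces of $\tilde U$ and $\tilde V$. Theorem 1(iii) gives $\|P_1G\|_F+\|GP_2\|_F=o_{\mathbb P}(\varepsilon)/n$. Using $M=MM^+M$, we also have
$$
(I-P_1)(M-Y)(I-P_2)=(I-P_1)(M-Y)M^+(M-Y)(I-P_2),
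$$
and the right side has Frobenius norm at most $Cnx^2$. Therefore $cx^2\le o_{\mathbb P}(\varepsilon)x+Cx^3$, which gives $x=o_{\mathbb P}(\varepsilon)$.

It follows that $\tilde U$ is within $o_{\mathbb P}(\varepsilon)$ of $M\tilde V(\tilde V^\top\tilde V)^{-1}$. This matrix equals $U_0T'$ with $T'$ and its inverse bounded. Changing coordinates by $T'^{-1}$ preserves regularity and proves the claim. ∎

## Appendix D: Proofs for the factorization and for efficiency

### D.1 Proof of Theorem 3

The condition on $t_L$ forces $t_L\ge3$, and it forces $\Delta$ to grow polynomially.

**Step 1 (Entrywise bound).** This step parallels [5, Theorem 2]. Let $F=\hat W-W$. By Bernstein's inequality and the degree bounds, whp all entries of $FW$ and $WF$ are $O(\varepsilon\sqrt{\log n}/n)$. The absolute row and column sums of $F$ and $W$ are bounded. The same entrywise bound therefore holds for every product of fixed length that contains both $F$ and $W$. The entries of $F^t$ are at most $\|F\|^t=O(\varepsilon^t)$. Hence
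$$
\max_{i,j}|\hat Q_{ij}/Q_{ij}-1|\le C(\varepsilon\sqrt{\log n}+n\varepsilon^{t_L})=o(\sqrt\varepsilon).
$$
So $\hat M$ is well defined and, uniformly,
$$
\hat M_{ij}-M_{ij}=\frac{(\hat Q-Q)_{ij}}{Q_{ij}}-\frac{\hat\pi_j-\pi_j}{\pi_j}+o(\varepsilon).\tag{D.1}
$$

**Step 2 (Tameness).** Let $\hat D$ be the diagonal matrix of the chosen eigenvalues. Since $\|\hat M-M\|=o(n)$, we have $\|\hat D^{-1}\|\le C/n$. Thus $V=\hat MV\hat D^{-1}$ has bounded rows, and it is within $o(1)$ of $(M/n)(nV\hat D^{-1})$. By (A.1), $V$ is tame.

**Step 3 (Expansion).** Multiply (D.1) by $v_j/n$ and sum over $j$. The term involving $\hat\pi$ is $o_{\mathbb P}(\varepsilon)$ by Lemma A1(b).

We have $\|W\|_F\le C$ and $\|F^t\|_F\le C\sqrt n\,\varepsilon^t=o(\varepsilon)$ for $t\ge t_L$. So (A.2) holds in Frobenius norm, and $\|Eg(W)\|_F+\|B\|_F\le C\varepsilon$. These bounds survive entrywise division by $nQ_{ij}$.

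For deterministic $V$, the contribution of $B$ to row $i$ is a sum of terms $(W^sEy)_i$, with $s\ge1$ and $y$ deterministic and bounded. By (A.4) it is $o_{\mathbb P}(\varepsilon)$ in $\|\cdot\|_n$. Tameness extends this to the random $V$. What remains is
$$
\sum_k\{Eg(W)\}_{ik}\frac{v_k}{nQ_{ik}}=\varepsilon\xi_i,
$$
which proves (i). The matrix $\xi(V)$ is linear in $V$ with $\|\xi(V)\|_n\le C\|V\|_n$, and $\Sigma_i$ is bounded and Lipschitz in $V$. Step 2 of the proof of Theorem 1 then gives (ii). ∎

### D.2 Proof of Theorem 4

The empirical law of the $(\theta_i,z_i)$ converges weakly. Averages of continuous functions therefore converge, uniformly over compact families of functions. We use this without further comment.

**Step 1 (The PMI kernel has dense range).** Let $t_L=1$ and set $\omega_{t_U+1}=0$. As in the Eneström–Kakeya theorem,
$$
(1-x)g(x)=\sum_{t=1}^{t_U}(\omega_t-\omega_{t+1})(1-x^t)>0\quad(-1\le x<1),\qquad g(1)=1.\tag{D.2}
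$$
Let $\mathcal Wf(z)=\int f\,d\nu_z$. This is a self-adjoint Markov operator of finite rank on $L^2(\nu)$. By (D.2), $g(\mathcal W)$ is invertible, and its inverse is a polynomial in $\mathcal W$.

Put $S=\int yy^\top\nu(dy)$. The kernel of $\mathcal W^t$ is $1+z^\top\Lambda(S\Lambda)^{t-1}y$, and it is bounded below on the support. Hence $M_{ij}=\mathcal M(z_i,z_j)+o(1)$ uniformly, where
$$
\mathcal M(z,y)=\log\{(1+z^\top Gy)/\kappa\},\qquad G=\Lambda g(S\Lambda).
$$
The eigenvalues of $S\Lambda$ are those of $\mathcal W$ on linear functions. They lie in $[-1,1]$, so $G$ is invertible.

Suppose that $f\in L^2(\mu)$ and $\int\mathcal M(z,y)f(y)\mu(dy)=0$ for $\mu$-almost every $z$. This integral is real analytic on the open convex set
$$
\{z:1+z^\top Gy>0\text{ for all }y\in\operatorname{supp}\mu\},
$$
which contains $0$ and $\operatorname{supp}\mu$. It vanishes on a set of positive Lebesgue measure, and hence everywhere on this convex set.

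Its Taylor expansion at $0$ shows that all moments of $f\,d\mu$ of positive degree vanish. The compactly supported measure $|y|^2f\,d\mu$ then has all moments zero, so $f=0$ almost everywhere. Thus $\mathcal M$ is injective on $L^2(\mu)$. Being self-adjoint, it has dense range. It also has infinite rank, so Assumption 2 holds for every $d$.

**Step 2 (Information as a regression).** This step applies to both embeddings and to every window. Write $\operatorname{Cov}_i$ and $\operatorname{Var}_i$ for moments over $j$ with weights $W_{ij}$, and let $s_{ij}=s_{z_i}(z_j)$. The gradient of $w_j$ at $z_i$ is $W_{ij}(s_{ij}-\sum_kW_{ik}s_{ik})$. Differentiating the equation that defines $\Phi$ gives
$$
D_i=H_i^{-1}\operatorname{Cov}_i(b_{ij},s_{ij}).
$$
By (3.3), as quadratic forms,
$$
\Sigma_i=\{1+O(\rho)\}(\Delta/p_i)H_i^{-1}\operatorname{Cov}_i(b_{ij})H_i^{-1}.
$$
The range of $D_i$ lies in that of $\Sigma_i$, so $e^\top J_ie=\sup_a(2a^\top D_ie-a^\top\Sigma_ia)$ for $e\in\mathbb R^h$. Therefore
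$$
e^\top J_ie=\{1+O(\rho)\}\frac{p_i}\Delta\Big\{\operatorname{Var}_i(e\cdot s_{ij})-\min_{a\in\mathbb R^d}\operatorname{Var}_i(e\cdot s_{ij}-a\cdot b_{ij})\Big\}.\tag{D.3}
$$
Moreover $(p_i/\Delta)\operatorname{Cov}_i(s_{ij})=\mathcal I(\theta_i,z_i)+o(1)$ uniformly. The minimum in (D.3) is a nonnegative quadratic form in $e$. For part (i) it thus suffices to show that, for each coordinate vector $e$, its average over $i$ is small when $d$ is large.

**Step 3 (The fitted matrix approaches $M$).** In Steps 3 and 4 we have $t_L=1$, and the constants $C$ do not depend on $d$. Let $X=UV^\top$, and put
$$
y_j=\frac1n\sum_l|X_{lj}-M_{lj}|,\qquad\bar y=\frac1n\sum_jy_j.
$$
By Theorem 2, (C.1) and Assumption 2, $\bar y\le\delta_d+o_{\mathbb P}(1)$, where $\delta_d\to0$ as $d\to\infty$.

We need a bound in mean square. Applying (A.6) to the center $\tilde v_j$ gives $n^{-1}\sum_l|u_l\cdot\tilde v_j|\le C$. Hence $y_j\le C+R|v_j-\tilde v_j|$. Also $y_j\le C+R^2$. Since $\|V-\tilde V\|_n=o_{\mathbb P}(1)$,
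$$
\|y\|_n^2\le C\bar y+o_{\mathbb P}(1)\le C\delta_d+o_{\mathbb P}(1).\tag{D.4}
$$

**Step 4 (Approximating the score).** Define the jointly continuous function
$$
q_z(x)=\frac{[g(\mathcal W)^{-1}(e\cdot s_z)](x)}{\sigma(-\mathcal M(z,x))}.
$$
By construction, uniformly in $i$ and $j$,
$$
\sum_kg(W)_{jk}\,\sigma(-M_{ik})\,q_{z_i}(z_k)=e\cdot s_{ij}+o(1).\tag{D.5}
$$
Fix $\gamma>0$. The family $\{q_z\}$ is compact in $L^2(\mu)$. By Step 1, there is a finite set of continuous functions, bounded by some $C_\gamma$, such that each $q_z$ is within $\gamma$ of $\mathcal Mf$ for some $f$ in the set. This set does not depend on $d$.

For vertex $i$, take the function $f$ that corresponds to $z_i$, and put $a=n^{-1}\sum_lf(z_l)u_l$. Then $a\cdot v_k=n^{-1}\sum_lf(z_l)X_{lk}$, so
$$
\big\|\big(a\cdot v_k-q_{z_i}(z_k)\big)_k\big\|_n\le\gamma+C_\gamma\|y\|_n+o(1).
$$
Compare the formula (3.2) for $a\cdot b_{ij}$ with (D.5). Using $W_{ij}\le C/n$, $\|g(W)\|\le C$ and $|\sigma(x)-\sigma(x')|^2\le|x-x'|$, we get
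$$
\operatorname{Var}_i(e\cdot s_{ij}-a\cdot b_{ij})\le C\Big\{\gamma^2+C_\gamma^2\|y\|_n^2+\frac1n\sum_k|\tilde u_i\cdot v_k-M_{ik}|\Big\}+o(1).
$$
Average over $i$. By (D.4) and $\|U-\tilde U\|_n=o_{\mathbb P}(1)$, the result is at most
$$
C\{\gamma^2+(C_\gamma^2+1)\delta_d\}+o_{\mathbb P}(1).
$$
Choose $\gamma$ small and then $d$ large. This proves (i).

**Step 5 (Truncated windows).** If $t_L\ge2$, then $g(0)=0$. For either embedding, each coordinate of $(b_{ij})_j$ then lies in the column space of $W$. This space is spanned by the constants and the coordinates of $z_j/(1+z_j^\top\Lambda\bar z)$, where $\bar z=\sum_k\theta_kz_k/\sum_k\theta_k\to0$.

The minimum in (D.3) is at least the residual variance from regression on this space. That residual variance converges, uniformly, to the one from regressing $e\cdot s_z(y)$ on $y$ under $\nu_z$. This gives $J_i\preceq\mathcal I^{\rm lin}(\theta_i,z_i)+o(1)I$.

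Finally, suppose that $z\ne0$ and $e^\top(\mathcal I-\mathcal I^{\rm lin})e=0$. Then $e\cdot s_z$ agrees with an affine function on a set of positive Lebesgue measure. This gives the polynomial identity
$$
e^\top\Lambda y=(\alpha+\beta\cdot y)(1+z^\top\Lambda y).
$$
The quadratic terms force $\beta=0$, and the constant terms force $\alpha=0$. Hence $e=0$, which proves (ii). ∎
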